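# BLOCKING FREEZES THE EVIDENCE: A COUNTING PROOF OF THE PRICE OF COORDINATION IN MANY-ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit learner can defend itself against colluding arms by keeping one CUSUM statistic per group and blocking any group whose statistic reaches $h$. The main theorem of Anonymous (2026) bounds the fraud this rule admits and the number of honest arms it loses. We derive each bound by taking the expectation of one inequality that holds for every sequence of outcomes. The proof is a few lines long and has no stopping time, auxiliary random walk, maximal inequality, union bound or limit. It recovers the theorem in full and improves the fraud bound by a factor $\rho$, the adversaries' failure rate. The improved leading constant is exact for the rule. We also prove the companion lower bound for graph-blind learners by flipping one label.

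## 1 INTRODUCTION

A learner facing many arms (Bayati et al., 2020) sees too little of any single arm to tell whether it has turned fraudulent. Anonymous (2026), the *source paper* below, shows that the situation changes when adversaries form visible rings. Its flag-and-propagate rule (FaP) pools each ring's outcomes in a CUSUM statistic (Page, 1954) and pays a bounded amount per ring. A learner with no information about the rings pays for every arm it tries.

The usual analyses of CUSUM compare it with another process. Detection is bounded through the first passage of a random walk that lies below the statistic. False alarms are bounded through likelihood ratios restarted at every observation, which are then combined by a union bound or a Shiryaev–Roberts sum.

FaP needs neither comparison. A blocked group is never pulled again, so its statistic stays where it crossed the threshold. It is therefore enough to add up the changes in the statistics and look at the last round.

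**Blind learners cannot react to a label (Section 3).** Whether an arm gets tried after the adversaries defect does not depend on its own label. The lower bound follows by counting.

**Two totals control FaP (Section 4).** The adversarial statistics have bounded total size, and fraud pushes them up. The exponentiated honest statistics gain at most one unit per pull on average, and each false block holds at least $e^h$ units.

**Contributions.**

1. A proof of both parts of the source paper's main theorem from finite sums and the tower property (Theorem 2). Appendix A contains the whole argument and cites nothing.
2. A fraud bound smaller by the factor $\rho$, with a matching lower bound for FaP as $h\to\infty$ (Proposition 1).
3. A proof of the graph-blind lower bound that does not condition at a random time (Theorem 1).

Theorems are numbered as in the source paper. Section 5 compares the proof with the shortest earlier arguments we know and credits the ideas it shares with them.

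## 2 SETUP

**Arms and adversaries.** A run has $n$ arms and at most $T$ pulls, one per round. The labels $Y_i$ are i.i.d. and independent of the qualities $\theta_i$, and each is adversarial with probability $\varepsilon$. The learner chooses arms using past outcomes, side information $Z$ and an independent random seed.

Let $X_t$ be 1 if the pull in round $t$ fails and 0 otherwise. Let $p_t$ be its conditional mean given the past, which includes the labels, qualities, $Z$, the seed and the arm just chosen. Fix $0<\beta<\rho\le1$ and a switch round $t_s$. Write $\mathcal H$ for the set of rounds in which an honest arm is pulled, and $\mathcal A$ for the set of rounds $t\ge t_s$ in which an adversarial arm is pulled. The model requires
$$p_t\le\beta\ \text{ for } t\in\mathcal H,\qquad p_t\ge\rho\ \text{ for } t\in\mathcal A .$$
We set $\mathrm{Fraud}=\sum_{t\in\mathcal A}X_t$. The total number of pulls is $N$, and $D$ counts the distinct arms pulled from round $t_s$ on.

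**Graph-blindness (Theorem 1 only).** A learner is *graph-blind* if $Z$ and the labels are conditionally independent given the qualities. As in the source paper's proof, an arm's label affects only that arm's post-switch outcomes. That is, as a function of the past, $p_t$ involves no label when $t<t_s$ and only the pulled arm's label when $t\ge t_s$.

**Assumption A1 (pure components; Theorem 2 only).** $Z$ splits the arms into components, none of which mixes honest and adversarial arms. There are $k$ adversarial components, and $K\le k$ of them are pulled from round $t_s$ on. No honest component has more than $s_H$ arms.

**Visibility.** Buyers with private histories together form a learner that ignores part of the past, so they are covered. If each buyer runs a separate copy of FaP, Theorem 2 applies to each copy.

## 3 What a Blind Learner Cannot See

**Theorem 1 (Cost of breadth).** *Every graph-blind learner has* $\mathbb E[\mathrm{Fraud}]\ge\rho\,\varepsilon\,\mathbb E[D]$.

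*Proof idea.* Flip the label of arm $i$ and keep all other randomness fixed. The run cannot change until the learner has already chosen $i$ after the switch. The event that it does so is therefore independent of $Y_i$. Appendix A gives the proof.

## 4 What Flag-and-Propagate Pays

### 4.1 The rule and its two totals

Put
$$a=\ln\frac\rho\beta,\qquad b=\ln\frac{1-\beta}{1-\rho},\qquad \mathrm{kl}=\mathrm{kl}(\rho,\beta)=\rho a-(1-\rho)b .$$
Let $\ell_t=a$ if $X_t=1$ and $\ell_t=-b$ otherwise. FaP starts each component $C$ at $W_C=0$ and lets an arbitrary base learner choose among the unblocked arms. A pull in $C$ triggers the update
$$W_C\leftarrow\max(0,\,W_C+\ell_t).$$
Once $W_C$ reaches the threshold $h>0$, all of $C$ is blocked permanently.

**Theorem 2 (Cost of coordination).** *Under A1, FaP with any base learner satisfies the following, conditionally on the labels, the qualities and $Z$.*

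*(a)* $\ \mathbb E[\mathrm{Fraud}]\le\rho\;\mathbb E[K]\,\big(h+\ln(\rho/\beta)\big)/\mathrm{kl}(\rho,\beta)$.

*(b) On average at most $s_H\,\mathbb E[N]\,e^{-h}$ honest arms are blocked. For a fixed budget of $N$ pulls and $h=\ln(s_HN/\delta)$, this is at most $\delta$.*

The source paper states (a) without the factor $\rho\le 1$. It writes the random count $K$ outside the expectation, which we read as $\mathbb E[K]$. Any sure upper bound, such as $k$, may be substituted.

For (a) we total $W_C$ over the adversarial components. For (b) we total $e^{W_C}$ over the honest components with $W_C>0$. Leaving out the components at zero makes this total start at 0, however many components there are, and a reset then never adds to it. Both proofs are in Appendix A.

**Corollary 1 (Dichotomy).** *Under A1, with $N$ pulls and $h=\ln(s_HN/\delta)$, FaP has expected fraud at most $\rho k(\ln(s_HN/\delta)+a)/\mathrm{kl}$, whatever its breadth. If instead $Z$ is independent of the labels given the qualities, every learner has expected fraud at least $\rho\varepsilon\,\mathbb E[D]$.*

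This is Theorem 2(a) with $K\le k$, together with Theorem 1.

### 4.2 The constant is exact

At the source paper's parameters $\beta=0.2$, $\rho=0.6$ and $h=6$, the factor $\rho$ lowers the guarantee from 18.6 to 11.2 per ring. No smaller factor works for all $h$.

**Proposition 1 (Sharpness for FaP).** *Let $\rho<1$ and $t_s=1$. Suppose there is one adversarial component, its pulls fail with probability exactly $\rho$, and the base learner pulls it until it is blocked. Then*
$$\liminf_{T\to\infty}\mathbb E[\mathrm{Fraud}]\ge\rho\,(h-1)/\mathrm{kl}(\rho,\beta).$$

The proof is in Appendix B. Neither theorem depends on it.

## 5 Related Work

**The source proof.** For Theorem 2(a), Anonymous (2026) bounds the statistic below by a random walk and passes to that walk's first-passage time. It then applies optional stopping to a truncated submartingale and removes the truncation by monotone convergence. For (b), it expands the statistic over all starting points, builds a supermartingale for each, and applies Ville's inequality and a union bound. For Theorem 1, it computes a posterior on the σ-field of a stopping time. We keep its observation that the overshoot is at most $a$, and its two one-pull calculations, which we write as identities. The steps just listed all disappear.

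**Detection delay.** The first-passage analysis of CUSUM is classical (Lorden, 1971). Summing one-step changes instead is the method of additive drift (He & Yao, 2001), for which Lengler & Steger (2018) give an elementary proof. Part (a) uses that idea but bounds no hitting time. It sums over all rings at once and counts failures directly, which is where the factor $\rho$ comes from.

**False alarms.** The shortest earlier route to (b) that we know dominates CUSUM by the statistic $R_t$ of Shiryaev (1963) and Roberts (1966), and applies optional stopping to $R_t-t$ (see Pollak, 1987). Shin et al. (2024, Section 2.4) give a version for composite hypotheses. Ramdas (2026, Theorem 3.3 and Example 3.4) turns such stopped-expectation bounds into false-alarm bounds under adaptive sampling. Our one unit per pull is the same unit as the $+1$ in the Shiryaev–Roberts recursion. We dispense with the second process, the comparison and the stopping.

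Baron & Malov (2025, Section 4) work with $e^{W}$ directly and are closest to our proof of (b). For $m$ i.i.d. increments with $\mathbb E e^{\ell}=1$, they use a compensator and Doob's maximal inequality to bound the false-alarm probability by $e^{-h}(1+m\,\mathbb E(1-e^{\ell})^+)$. Summed over components, the leading 1 would be charged even to components that are never pulled. Omitting zero statistics removes that term, and freezing removes the need for Doob's inequality.

**Proof techniques.** Obtaining a martingale bound as the expectation of a deterministic inequality follows Acciaio et al. (2013). The label flip is an instance of the principle of deferred decisions (Motwani & Raghavan, 1995). The function $x+e^{-x}$ in Appendix B comes from the continuous-time theory of CUSUM (Moustakides, 2004).

## 6 Discussion and Limitations

**What is new and what is not.** The model, the rule and the two theorems are due to the source paper, and potential arguments are standard. We contribute the reduction of the main theorem to the two sums (3) and (4) below, and the sharp factor $\rho$. Proposition 1 concerns FaP alone and does not show that FaP is optimal among all learners.

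**Assumptions that remain.** As in the source theorem, the components are fixed and pure. Theorem 1 also needs an arm's outcomes to carry no information about other arms' labels. The source paper uses this in its proof without listing it in its setup. Appendix B shows that the theorem is false without it.

## AI use statement

This paper was written by an AI model. It reports no experiments, and its proofs have not been machine-checked.

## A PROOFS: THEOREMS 1 AND 2

Whether $t\in\mathcal A$ or $t\in\mathcal H$ is settled before $X_t$ is drawn. Let $c_t\ge0$ be bounded weights that are also settled by then. Replacing $X_t$ by its conditional mean $p_t$ in each of the at most $T$ terms gives
$$\mathbb E\sum_{t\in\mathcal A}(X_t-\rho)\ge0,\qquad \mathbb E\sum_{t\in\mathcal H}c_t(X_t-\beta)\le0. \tag{1}$$
The same holds conditionally on the labels, the qualities and $Z$.

**Theorem 1.** Generate the outcomes as $X_t=\mathbf 1\{V_t\le p_t\}$ from fresh independent uniforms $V_t$ on $[0,1]$. Fix an arm $i$. Hold fixed the qualities, $Z$, the seed, the $V_t$ and the other labels, which by graph-blindness are jointly independent of $Y_i$. The runs for the two values of $Y_i$ agree until $i$ has been chosen in some round $t\ge t_s$. So the event $E_i$ that this ever happens is independent of $Y_i$. By (1),
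$$\mathbb E[\mathrm{Fraud}]\ \ge\ \rho\,\mathbb E|\mathcal A|\ \ge\ \rho\sum_i\Pr(E_i,\ i\text{ adversarial})\ =\ \rho\,\varepsilon\,\mathbb E[D].\qquad\square$$

**Two identities.** Let $\lambda=\frac{\rho-\beta}{\beta(1-\beta)}>0$. Checking $X_t=0$ and $X_t=1$ gives
$$\rho\,\ell_t=\mathrm{kl}\cdot X_t+b\,(X_t-\rho),\qquad e^{\ell_t}=1+\lambda\,(X_t-\beta). \tag{2}$$
(If $\rho=1$, then $\mathrm{kl}=a$ and $X_t=1$ on $\mathcal A$. The first identity is used only on $\mathcal A$, and holds there with its last term deleted. The second holds with $e^{-\infty}=0$.)

**Theorem 2(a).** Every statistic stays in $[0,h+a]$, because it moves only while below $h$ and rises by at most $a$. The pull in round $t$ changes its statistic by at least $\ell_t$. By A1, the rounds in $\mathcal A$ are exactly the post-switch updates of $K$ statistics. Hence, on every run,
$$\rho K(h+a)\ \ge\ \rho\sum_{t\in\mathcal A}\ell_t\ =\ \mathrm{kl}\cdot\mathrm{Fraud}+b\sum_{t\in\mathcal A}(X_t-\rho). \tag{3}$$
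Take expectations and apply (1). $\square$

**Theorem 2(b).** Consider the sum of $e^{W_C}\mathbf 1\{W_C>0\}$ over honest components. It starts at 0. It ends at no less than $e^hB$, where $B$ is the number of blocked honest components. By A1 it changes only in rounds $t\in\mathcal H$. If such a round finds its statistic at $w_t<h$, the affected term is at least $e^{w_t}-1$ before the update and at most $e^{w_t+\ell_t}$ after it. Hence, on every run,
$$e^hB\ \le\ \sum_{t\in\mathcal H}\big(1+e^{w_t}(e^{\ell_t}-1)\big)\ \le\ N+\lambda\sum_{t\in\mathcal H}e^{w_t}(X_t-\beta). \tag{4}$$
By (1), $\mathbb E[B]\le\mathbb E[N]e^{-h}$. At most $s_HB$ honest arms are blocked. $\square$

## B SHARPNESS AND THE ROLE OF OTHER ARMS' LABELS

**Proposition 1.** The function $\psi(x)=x+e^{-x}$ is smallest at 0, so $\psi(\max(0,x))\le\psi(x)$. When $p_t=\rho$, the conditional means of $\ell_t$ and $e^{-\ell_t}$ are $\mathrm{kl}$ and 1. Each pull of the adversarial component $C$ therefore raises $\psi(W_C)$ by at most $\mathrm{kl}$ in conditional mean. Let $M$ be the number of these pulls. Summing over the rounds and evaluating $W_C$ at the end of the run,
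$$\mathrm{kl}\cdot\mathbb E[M]\ \ge\ \mathbb E[\psi(W_C)]-1\ \ge\ h\Pr(C\text{ blocked})-1 .$$
Here $\mathbb E[\mathrm{Fraud}]=\rho\,\mathbb E[M]$, so Theorem 2(a) bounds $\mathbb E[M]$ uniformly in $T$. If $C$ is never blocked then $M=T$, which has probability at most $\mathbb E[M]/T\to0$. The claim follows. $\square$

**Theorem 1 fails if outcomes can reveal other labels.** Take $\rho<1$, $0<\varepsilon<1$, $t_s=1$ and no side information. The arms are arm 1 and two disjoint sets $P$ and $Q$ of $m$ arms each. The learner pulls arm 1. After a success it pulls each arm of $P$ once, and after a failure each arm of $Q$ once. Thus $D=m+1$. If adversarial arms fail with probability exactly $\rho$, the expected fraud is exactly $\rho\varepsilon D$.

Now let arm 1, when adversarial, fail with certainty whenever all of $P$ is adversarial. Every adversarial failure probability is still at least $\rho$. With the same uniforms $V_t$, the run changes only when arm 1 and all of $P$ are adversarial and $V_1>\rho$. This event has probability $\varepsilon^{m+1}(1-\rho)>0$. On it, the conditional expected fraud moves from $\rho m$ to $1+\rho\varepsilon m$. So $\mathbb E[\mathrm{Fraud}]<\rho\varepsilon D$ as soon as $m>1/(\rho(1-\varepsilon))$.
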